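# What Does Alternating Federated LoRA Optimize? Nash Welfare and a Sharp Threshold for Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

RoLoRA trains the two LoRA factors in alternate rounds, so that averaging the factors averages the models exactly. We ask what it optimizes when clients train to convergence in each round and the adapter is too small to fit the target. On a linear model with a common target and client-specific input covariances, it performs gradient ascent on a *Nash social welfare*: the geometric mean of the clients' explained generalized variances. Let $\kappa$ bound the condition number of each client's covariance relative to every other's. We prove that convergence with $N$ clients is guaranteed, for every rank, target and nondegenerate initialization, if and only if

$$\kappa\le\kappa_N:=\left(\frac{2N-1+\sqrt{N(3N-2)}}{N-1}\right)^2 .$$

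This threshold decreases from $17+12\sqrt2$ to $7+4\sqrt3$. Strictly below it, a random start gives every client a loss within a dimension-free factor of its own best adapter. Just above the two-client threshold, attracting cycles appear, and sufficiently long local training blows up even at arbitrarily small learning rates. The main tool is a sharp inequality for geometric means of Gram determinants.

## 1 Introduction

Federated finetuning adapts a pretrained model to data held by many clients. Communication is usually reduced in two ways: clients train only a low-rank adapter $AB$ [2], and they take many local steps between messages. The first introduces an error, because the product of averaged factors differs from the average of the products.

Chen et al. [1] remove this error with RoLoRA, which freezes $A$ and $B$ in turn. Their linear analysis recovers a rank-one target with a rank-one adapter from isotropic Gaussian data. In their experiments, RoLoRA tolerates additional local steps better than FFA-LoRA [3], which freezes $A$ permanently.

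Exact aggregation does not determine where repeated local training leads. If the target has higher rank than the adapter, some directions must be discarded, and clients with different inputs disagree about which. We therefore ask: *which compromise does RoLoRA choose, and how much disagreement can it tolerate before it fails to settle?*

### 1.1 Main Contributions

- **Implicit objective.** With exact local training, two communication rounds form one unit step of Riemannian gradient ascent on a Nash welfare (Proposition 3.1).
- **Sharp threshold.** For $\kappa\le\kappa_N$, the welfare increases and both factors converge, in every rank and dimension and for all aggregation weights (Theorem 4.3). For every $N\ge2$ and $\kappa>\kappa_N$, some instance cycles (Theorem 4.5).
- **Quality of the limit.** Every client's loss is within $O(1/\mu)$ times its own optimum, where $\mu$ is the margin to the threshold. This order is attained (Theorem 4.4).
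- **Finitely many local steps.** Below the threshold, one learning rate generically works for all large numbers of local steps. Above $\kappa_2$, there are instances on which almost every small learning rate fails (Theorem 4.7).

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. For $B$ of full row rank, $B^\dagger=B^\top(BB^\top)^{-1}$. The column span of $U$ is $[U]$, and $(X;Y)$ stacks $X$ above $Y$. "Almost every" refers to Lebesgue measure.

## 2 Preliminaries and Related Works

### 2.1 Alternating LoRA in Federated Setting

LoRA adds $AB$ to a frozen weight matrix, where $A\in\mathbb R^{d\times r}$ and $B\in\mathbb R^{r\times d}$. Alternation is used in RoLoRA [1] and LoRM [4]. Later variants treat privacy [5], decentralized networks [6] and complementary freezing masks [7]. General nonconvex guarantees for federated LoRA, such as those in [1, 8, 9], assume bounded factors. We prove boundedness below the threshold and show that it can fail above it. We know of no earlier characterization of RoLoRA's limit under covariate shift with a target of higher rank.

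### 2.2 Local Training Changes the Objective

FedAvg has biased fixed points [10]. On quadratics it descends a surrogate loss [11], and on nonconvex losses it can cycle [12]. Closest in spirit, Ma and Obuchi [13] show that averaging locally optimal heads in an unconstrained feature model leads to a Bures–Wasserstein barycenter. Their iteration converges at every level of heterogeneity.

In our model, FedAvg on the full matrix converges to the target for every $\kappa$, and FFA-LoRA also converges. The threshold is caused by alternation.

### 2.3 Products of Quadratic Forms

Lin and Sinnamon [14], improving on Zhao [15], proved that a product of two positive definite quadratic forms is convex exactly when $\kappa\le17+12\sqrt2$. This is equivalent to the case $N=2$, $r=1$ with equal weights of our Lemma 4.2. Their sufficient bound for more factors deteriorates with $N$. Lemma 4.2 shows that $17+12\sqrt2$ suffices for any number of factors. It also gives the sharp constant for Gram determinants of arbitrary order.

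## 3 RoLoRA with Exact Local Training

**Setting.** Client $i\in\{1,\dots,N\}$, with $N\ge2$, has $m_i$ inputs $X_i$ and labels $X_iW$. The target $W\in\mathbb R^{d\times d}$ has rank at least $r$. We assume $\Sigma_i=X_i^\top X_i/m_i\succ0$; population covariances work equally well. The local loss is

$$l_i(A,B)=\tfrac12\|\Sigma_i^{1/2}(W-AB)\|^2 .$$

The server averages with weights $p_i>0$ that sum to one. For $A$ of rank $r$, put

$$H_i=A^\top\Sigma_iA,\qquad F(A)=\tfrac12\sum_ip_i\log\det H_i,\qquad G(A)=\nabla F(A)=\sum_ip_i\Sigma_iAH_i^{-1}.$$

Note that $G(A)^\top A=I$.

**Alternating Updates and Aggregation.** With $A$ frozen, client $i$ has the unique minimizer $H_i^{-1}A^\top\Sigma_iW$. With $B$ frozen, every client has the minimizer $WB^\dagger$. Thus *exact RoLoRA* (Appendix A1) is

$$B^{t+1}=G(A^t)^\top W,\qquad A^{t+1}=W(B^{t+1})^\dagger. \tag{1}$$

Call $A^0$ *admissible* if $A^0$ and $B^1$ have rank $r$. This is the nonvanishing of a rational function. It holds for any $A^0=WC$ of rank $r$, since then $B^1C=I$. Hence almost every $A^0$ is admissible.

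**The Implicit Objective.** Let $\mathcal G$ be the Grassmannian of $r$-planes in the row space of $W$, represented by orthonormal frames $U$. Put $M_i=W^\top\Sigma_iW$ and

$$\Phi(U)=F(WU)=\tfrac12\sum_ip_i\log\det(U^\top M_iU).$$

The model $WUU^\top$ predicts the label coordinates along $U$ exactly, and $\det(U^\top M_iU)$ is their generalized variance on client $i$. So $e^{2\Phi}$ is the weighted Nash welfare of these utilities. The Riemannian gradient of $\Phi$ is $R(U)=W^\top G(WU)-U$, and $U^\top R(U)=0$.

**Proposition 3.1 (Welfare dynamics).** *Let $A^0$ be admissible. For all $t\ge1$ we have $B^t=C_tU_t^\top$ with $C_t$ invertible, and $A^tB^t=WU_tU_t^\top$. Writing $R_t=R(U_t)$,*

$$B^{t+1}=C_t(U_t+R_t)^\top,\qquad U_{t+1}=(U_t+R_t)(I+R_t^\top R_t)^{-1/2}. \tag{2}$$

*Proof.* Admissibility gives the factorization at $t=1$. Given it at time $t$, we have $A^t=WU_tC_t^{-1}$ and $G(A^t)=G(WU_t)C_t^\top$. Substituting into (1) gives (2), with $C_{t+1}=C_t(I+R_t^\top R_t)^{1/2}$. ∎

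The step size in (2) is always one, while the curvature of $\Phi$ is unbounded as $W$ varies. The usual smoothness argument therefore does not give ascent.

## 4 Analysis

We first determine when exact RoLoRA converges and how good its limit is. We then turn to finitely many local gradient steps.

### 4.1 A Sharp Threshold on the Linear Model

**Definition 4.1 (Shift and margin).** Let

$$\kappa=\max_{i,j}\frac{\lambda_{\max}(\Sigma_i^{-1}\Sigma_j)}{\lambda_{\min}(\Sigma_i^{-1}\Sigma_j)},\qquad c=\sqrt\kappa+\frac1{\sqrt\kappa}-2,\qquad \mu=\begin{cases}1-c/4,& r=1,\\[2pt] 1-\frac{N-1}{2N}\,c,& r\ge2.\end{cases}$$

Thus $\mu\ge0$ means $\kappa\le\kappa_N$ when $r\ge2$, and $\kappa\le\kappa_2$ when $r=1$. Numerically, $\kappa_2\approx33.97$, $\kappa_3\approx22.96$, and $\kappa_N$ decreases to about $13.93$. The individual covariances may be arbitrarily ill-conditioned.

**Results.** The key is the following inequality, in which the target does not appear.

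**Lemma 4.2 (Determinant inequality).** *If $\mu\ge0$, then for all $A,A'\in\mathbb R^{d\times r}$ of rank $r$,*

$$\Big|\det\sum_ip_i(A^\top\Sigma_iA)^{-1}A^\top\Sigma_iA'\Big|\le\prod_i\left(\frac{\det A'^\top\Sigma_iA'}{\det A^\top\Sigma_iA}\right)^{p_i/2}. \tag{3}$$

For $r=1$, (3) expresses $e^F$ as a supremum of linear functions. So the geometric mean of any number of Euclidean norms with $\kappa\le17+12\sqrt2$ is a norm.

**Theorem 4.3 (Convergence).** *Suppose $\mu\ge0$ and $A^0$ is admissible. Then*

$$\Phi(U_{t+1})\ge\Phi(U_t)+\tfrac12\log\det(I+R_t^\top R_t). \tag{4}$$

*With $\Delta=\max\Phi-\Phi(U_1)$, we have $\min_{1\le t\le T}\|R_t\|^2\le e^{2\Delta/T}-1$. The factors converge to matrices $A^\infty,B^\infty$ of rank $r$, and the row space of $B^\infty$ is a critical point of $\Phi$.*

The limit need not maximize $\Phi$ globally. It nevertheless satisfies a global guarantee for each client separately.

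**Theorem 4.4 (Quality of the limit).** *Suppose $\mu>0$. For almost every $A^0$, the Hessian of $\Phi$ at the limit is negative semidefinite, and every client satisfies*

$$l_i(A^\infty,B^\infty)\le\frac{(\kappa+1)^3}{8\mu}\,\min_{A,B}l_i(A,B). \tag{5}$$

*Conversely, for every $\mu\in(0,1)$ there is a two-client instance with margin $\mu$ in which both loss ratios are at least $1/\mu$ on an open set of initializations.*

The factor in (5) equals one at $\kappa=1$. Since $\kappa<34$, the worst-case ratio is $\Theta(1/\mu)$, uniformly in the dimension, rank, target and weights.

**Theorem 4.5 (Sharpness).**

*(a) For every $N\ge2$ and $\kappa>\kappa_N$, there is an instance with shift $\kappa$, equal weights, $r=2^{N-2}$ and $d=2r$ with the following behavior. From some admissible $A^0$, the model $A^tB^t$ alternates between two distinct matrices, and $\|B^t\|$ grows geometrically.*

*(b) For $N=2$, this cycle attracts an open set of initializations.*

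**Heterogeneous Targets.** Suppose client $i$ has its own target $W_i$. If $\kappa=1$, the iteration is (1) with $W=\sum_ip_iW_i$, so Theorem 4.3 applies. When both kinds of heterogeneity are present, no threshold above $\kappa=1$ exists.

**Proposition 4.6.** *For every $\varepsilon\in(0,\frac12]$ there are four clients with $d=2$, $r=1$ and $\|\Sigma_i-I\|_{op}=\|W_i-I\|_{op}=\varepsilon$ for which the model of exact RoLoRA converges from no nonzero $A^0$.*

### 4.2 Finitely Many Local Steps

Now let each client take $Q$ gradient steps of size $\eta$ per round, as in Algorithm 1 of [1].

**Theorem 4.7.**

*(a) Suppose $\mu>0$. For almost every $W$ and almost every $A^0$, there is $\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0)$ and all sufficiently large $Q$, the factors converge geometrically. Their limit tends to $(A^\infty,B^\infty)$ as $Q\to\infty$.*

*(b) For every $\kappa>17+12\sqrt2$, there are a two-client instance with shift $\kappa$ and an open set of $A^0$ with the following property. For every sufficiently small $\eta>0$ outside a countable set, there is an iteration $t$ at which the mean loss grows exponentially in $Q$.*

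The mechanism in (b) is visible in (2). Every rotation of the row space enlarges $B$. A cycle therefore increases the curvature of the $A$-round until it exceeds what any fixed learning rate can handle.

## 5 Worked Examples

**Nash Welfare vs. Mean Loss.** Take $W=I_2$, $r=1$, equal weights, $\Sigma_1=\mathrm{diag}(8,2)$ and $\Sigma_2=\mathrm{diag}(1,4)$, so that $\kappa=16$. For $U=(\cos\theta;\sin\theta)$ and $x=\cos^2\theta$, the explained variances are $2+6x$ and $4-3x$. The mean loss is minimized at $x=1$, which gives variances $(8,1)$. By Theorem 4.4, RoLoRA almost surely reaches $x=\frac12$, which gives $(5,2.5)$.

**Failure from Almost Every Start.** Take $W=I_2$, $r=1$ and three equally weighted clients with

$$U^\top\Sigma_jU=1+\rho\cos(2\theta-2\pi j/3),\qquad \rho=\tfrac{12}{13}.$$

The product of these three forms is $1-\frac34\rho^2+\frac14\rho^3\cos6\theta$. Hence (2) reads

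$$\theta\mapsto\theta-\arctan\frac{\zeta\sin6\theta}{1+\zeta\cos6\theta},\qquad \zeta=\frac{\rho^3}{4-3\rho^2}=\frac{432}{793}>\frac12 .$$

The fixed points have multipliers $1-\frac{6\zeta}{1+\zeta}<-1$ or $1+\frac{6\zeta}{1-\zeta}>1$. A convergent orbit must therefore land exactly on one of them. The map is analytic and nonconstant, so each point has finitely many preimages. The model thus converges from only countably many initial directions.

**Gaussian Clients.** Suppose each $X_i$ is an $m\times d$ standard Gaussian matrix, as in [1]. With probability at least $1-2Ne^{-u^2/2}$, all their singular values lie within $\sqrt d+u$ of $\sqrt m$ [25]. If $m\ge10(\sqrt d+u)^2$, this gives $\kappa\le\big(\frac{\sqrt{10}+1}{\sqrt{10}-1}\big)^4<13.8$. Theorems 4.3 and 4.4 then hold for all ranks and targets simultaneously, with the same samples reused in every round.

## 6 Conclusion

With long local training, RoLoRA resolves covariate shift by ascending a Nash welfare. A single sharp inequality determines when this ascent is guaranteed. The margin in that inequality also controls the worst-case loss of the limit.

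# Appendix

## A1 Algorithms

Start from $A^0$ and $B^0=0$. For $t=0,1,\dots$:

1. Each client freezes $A^t$ and takes $Q$ gradient steps of size $\eta$ on $l_i(A^t,\cdot)$, starting from $B^t$.
2. The server sets $B^{t+1}$ to the $p$-weighted average of the results.
3. Each client freezes $B^{t+1}$ and takes $Q$ gradient steps of size $\eta$ on $l_i(\cdot,B^{t+1})$, starting from $A^t$.
4. The server sets $A^{t+1}$ to the $p$-weighted average of the results.

Exact RoLoRA replaces the gradient steps by exact minimization.

## A2 Discussion

**Connection to Power Methods.** For $r=1$, recursion (2) is Trendafilov's iteration for a first common principal component [16]. It is also related to the $R\rho R$ iteration of quantum tomography, which can cycle [20]. Deducing ascent from a supporting linear function is the idea of the generalized power method [17]. Inequality (3) supplies such a function of the $r\times r$ minors, a property known as total convexity [21]. Our contribution is to find this dynamics in RoLoRA and to determine the exact range of $\kappa$ that guarantees the property.

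**Connection to Fair Learning.** Nash welfare has been chosen deliberately as an objective in PCA [18], with trace utilities, and in federated learning [19]. Here it arises from plain averaging.

**Connection to LoRM.** If the mean loss is the goal, the server can merge the local $B_i$ as $(\sum_ip_iH_i)^{-1}\sum_ip_iH_iB_i$, which is the rule of [4]. In our model, this turns (1) into the iteration for the pooled covariance and removes the threshold.

**Limitations and Future Works.** The results concern linear models with full participation and positive definite covariances, and we report no experiments. Theorem 4.7(a) does not quantify how large $Q$ must be. For $N\ge3$, the cycle in Theorem 4.5 is not claimed to attract, so convergence from *almost every* start may persist beyond $\kappa_N$. We also leave open the exact threshold at a fixed rank $1<r<2^{N-2}$.

## A3 Theoretical Analysis on the Linear Model

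### A3.1 Auxiliary

We use three standard results.

**Łojasiewicz inequality** (see [22]). Let $\Phi$ be real analytic on a compact analytic Riemannian manifold, and let $\phi\in\mathbb R$. There are $K>0$ and $\alpha\in[\frac12,1)$ such that $|\Phi-\phi|^\alpha\le K\|\operatorname{grad}\Phi\|$ wherever $|\Phi-\phi|$ is sufficiently small.

**Avoidance of unstable points** [23, Theorem 2]. Let a $C^1$ self-map of a manifold have an everywhere invertible differential. The points whose orbits converge to a fixed point at which the differential has spectral radius greater than one form a null set.

**Wielandt's inequality** [24]. If $0\prec M\preceq M'\preceq\kappa M$ and $x^\top M'z=0$, then

$$|x^\top Mz|\le\frac{\kappa-1}{\kappa+1}\sqrt{x^\top Mx\cdot z^\top Mz}.$$

### A3.2 Proof of Lemma 4.2

**Outline of Proof.** We write the second variation of $F$ as a positive term minus pairwise disagreements, and bound each disagreement sharply. A connectedness argument then turns the local bound into (3).

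Fix $A$ of rank $r$ and $Z\in\mathbb R^{d\times r}$. Put

$$K_i=H_i^{-1}A^\top\Sigma_iZ,\qquad Z_i=Z-AK_i,\qquad y_i=\|\Sigma_i^{1/2}Z_iH_i^{-1/2}\|.$$

Since $A^\top\Sigma_iZ_i=0$,

$$(A+hZ)^\top\Sigma_i(A+hZ)=(I+hK_i)^\top H_i(I+hK_i)+h^2Z_i^\top\Sigma_iZ_i .$$

Expanding the log-determinant gives $D^2F(A)[Z,Z]=\sum_ip_i(y_i^2-\operatorname{tr}K_i^2)$. If $G(A)^\top Z=\sum_ip_iK_i$ vanishes, this becomes

$$D^2F(A)[Z,Z]=\sum_ip_iy_i^2-\tfrac12\sum_{i\ne j}p_ip_j\operatorname{tr}\big((K_i-K_j)^2\big). \tag{6}$$

**Lemma A3.1.** *For all $i,j$, we have $\operatorname{tr}((K_i-K_j)^2)\le c\,y_iy_j$.*

*Proof.* Both sides are unchanged by each of the following:

- a change of basis in $\mathbb R^d$;
- a positive rescaling of $\Sigma_j$;
- the substitution $(A,Z)\to(AC,ZC)$ with $C$ invertible;
- the substitution $Z\to Z-AK_i$.

We may therefore assume that $\Sigma_i=I$, $A=(I;0)$ and $Z=(0;Y)$, and that the spectrum of $\Sigma_j$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Write

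$$\Sigma_j=\begin{pmatrix}H&HL\\L^\top H&L^\top HL+S\end{pmatrix},\qquad \Sigma_j^{-1}=\begin{pmatrix}H^{-1}+LS^{-1}L^\top&-LS^{-1}\\-S^{-1}L^\top&S^{-1}\end{pmatrix}. \tag{7}$$

Then $K_i=0$, $K_j=LY$, $y_i=\|Y\|$ and $y_j=\|S^{1/2}YH^{-1/2}\|$.

The spectral bound gives $\Sigma_j+\Sigma_j^{-1}\preceq(c+2)I$. Also $H+H^{-1}\succeq2I$ and $S+S^{-1}\succeq2I$. The two diagonal blocks therefore give $LS^{-1}L^\top\preceq cI$ and $L^\top HL\preceq cI$. Hence

$$\operatorname{tr}(LYLY)=\operatorname{tr}\big[(LS^{-1/2})(S^{1/2}YH^{-1/2})(H^{1/2}L)\,Y\big]\le\sqrt c\;y_j\,\sqrt c\;y_i .\qquad∎$$

**Lemma A3.2.** *If $G(A)^\top Z=0$, then $D^2F(A)[Z,Z]\ge\mu\sum_ip_iy_i^2$. If moreover $\mu>0$ and $Z\ne0$, the right side is positive.*

*Proof.* Two applications of Cauchy–Schwarz give

$$\sum_{i\ne j}p_ip_jy_iy_j\le\Big(1-\frac1N\Big)\Big(\sum_ip_iy_i\Big)^2\le\Big(1-\frac1N\Big)\sum_ip_iy_i^2 .$$

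With (6) and Lemma A3.1, this proves the bound for $r\ge2$.

For $r=1$ the $K_i$ are scalars, and $|K_i-K_j|\le\frac{\sqrt c}2(y_i+y_j)$. The intervals with centers $K_i$ and radii $\frac{\sqrt c}2y_i$ intersect pairwise, so they share a point $k$. Since $\sum_ip_iK_i=0$,

$$\sum_ip_iK_i^2\le\sum_ip_i(K_i-k)^2\le\frac c4\sum_ip_iy_i^2 ,$$

which proves the bound.

Finally, suppose some $y_i=0$. Then $Z=AK_i$, so $K_i=G(A)^\top Z=0$ and $Z=0$. ∎

**The case $\mu>0$.** Fix $A$ and let $\mathcal A=\{A':G(A)^\top A'=I\}$. All singular values of a matrix in this affine space are at least $1/\|G(A)\|_{op}$. So $F|_{\mathcal A}$ is smooth and tends to infinity as $\|A'\|\to\infty$. The point $A$ is critical for $F|_{\mathcal A}$.

Let $A'$ be any critical point. Then $G(A')$ is orthogonal to every $Z$ with $G(A)^\top Z=0$, so $G(A')=G(A)C$ for some $C$. Multiplying by $A'^\top$ gives $C=I$. Lemma A3.2, applied at $A'$, now shows that $A'$ is a nondegenerate local minimum of $F|_{\mathcal A}$.

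Every trajectory of the negative gradient flow on $\mathcal A$ is bounded. Since the critical points are isolated, it converges to one of them. Their basins are open and disjoint, and they cover the connected space $\mathcal A$. Hence $A$ is the only critical point, and it is the global minimizer.

For general $A'$, put $C=G(A)^\top A'$. If $C$ is singular, (3) is trivial. Otherwise $A'C^{-1}\in\mathcal A$, so

$$F(A')-\log|\det C|=F(A'C^{-1})\ge F(A).$$

This is (3).

**The case $\mu=0$.** Apply the linear map $\Sigma\mapsto\Sigma+\varepsilon\operatorname{tr}(\Sigma)I$ to every covariance. It sends nonzero positive semidefinite matrices to positive definite ones. For each nonproportional pair, both bounds in $a\Sigma_i\preceq\Sigma_j\preceq b\Sigma_i$ therefore become strict. So $\kappa$ strictly decreases. Apply the previous case and let $\varepsilon\to0$. ∎

### A3.3 Proof of Theorem 4.3

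By (2),

$$G(WU_t)^\top WU_{t+1}=(U_t+R_t)^\top U_{t+1}=(I+R_t^\top R_t)^{1/2}.$$

Lemma 4.2 with $A=WU_t$ and $A'=WU_{t+1}$ gives (4). Since $\det(I+R_t^\top R_t)\ge1+\|R_t\|^2$, summing (4) gives the rate and shows that $R_t\to0$.

For convergence we follow the standard argument of [22]. Let $\delta_t=\lim_k\Phi(U_k)-\Phi(U_t)$. For large $t$, (4) gives $\delta_t-\delta_{t+1}\ge\|R_t\|^2/4$. If some $\delta_t=0$, the iteration is stationary from then on. Otherwise, concavity and the Łojasiewicz inequality give, for large $t$,

$$\delta_t^{1-\alpha}-\delta_{t+1}^{1-\alpha}\ge(1-\alpha)\delta_t^{-\alpha}(\delta_t-\delta_{t+1})\ge\frac{1-\alpha}{4K}\|R_t\|.$$

Thus $\sum_t\|R_t\|<\infty$. By (2), $\|B^{t+1}-B^t\|\le\|B^t\|\,\|R_t\|$, so $B^t$ is bounded and converges. Also

$$B^{t+1}(B^{t+1})^\top=C_t(I+R_t^\top R_t)C_t^\top\succeq B^t(B^t)^\top,$$

so the limit has rank $r$. Hence $A^t=W(B^t)^\dagger$ converges, and $R$ vanishes at the limit. ∎

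### A3.4 Proof of the Upper Bound in Theorem 4.4

If $\operatorname{rank}W=r$, then $A^1B^1=W$ and there is nothing to prove. Assume $\operatorname{rank}W>r$. Restrict the $M_i$ to the row space of $W$, where they are positive definite and have shift at most $\kappa$. Let $\mathcal T:\mathcal G\to\mathcal G$ be the map (2).

**The limit is second-order stationary.** Let $U$ be critical and let $Y$ be a tangent vector, so $U^\top Y=0$. Differentiating $\Phi$ along $(U+hY)(I+h^2Y^\top Y)^{-1/2}$ gives

$$\operatorname{Hess}\Phi[Y,Y]=D^2F(WU)[WY,WY]-\|Y\|^2 .$$

Moreover, $G(WU)^\top WY=U^\top Y=0$. By (2) and Lemma A3.2,

$$D\mathcal T=I+\operatorname{Hess}\Phi,\qquad \langle Y,D\mathcal T\,Y\rangle\ge\mu\sum_jp_jy_j^2 . \tag{8}$$

Next, the map $[A]\mapsto[G(A)]$ is a local diffeomorphism. To see this, represent a tangent vector at $[A]$ by $Z$ with $G(A)^\top Z=0$. If it lies in the kernel, then $DG(A)[Z]=G(A)C$ for some $C$. This gives $D^2F(A)[Z,Z]=0$, so $Z=0$ by Lemma A3.2.

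The map $\mathcal T$ is this same construction for the forms $M_i$, so it too is a local diffeomorphism. By (8) and the avoidance theorem, only a null set of $[U_1]$ leads to a limit whose Hessian has a positive eigenvalue. The map $A^0\mapsto[U_1]=[W^\top G(A^0)]$ is a composition of submersions on the admissible set. It therefore pulls null sets back to null sets.

**A spectral comparison.** Let $U$ be a critical point with $\operatorname{Hess}\Phi\preceq0$. In an orthonormal basis $(U,U_\perp)$ of the row space, write each $M_j$ as in (7), with blocks $H_j,L_j,S_j$. Criticality means $\sum_jp_jL_j=0$.

Fix $i$ and rescale the other forms so that $M_i\preceq M_j\preceq\kappa M_i$. This changes neither $L_j$ nor $y_j$. It gives $S_j\succeq S_i$ and $H_j^{-1}\succeq H_i^{-1}/\kappa$.

Apply (8) to $Y=U_\perp uv^\top$, where $u$ is a top unit eigenvector of $S_i$ and $v$ is a bottom unit eigenvector of $H_i$. We obtain

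$$1\ge\mu\sum_jp_j(u^\top S_ju)(v^\top H_j^{-1}v)\ge\frac\mu\kappa\cdot\frac{\lambda_{\max}(S_i)}{\lambda_{\min}(H_i)} . \tag{9}$$

**An angle bound.** Define $\vartheta\in(0,\pi/2]$ by $\cos\vartheta=\frac{\kappa-1}{\kappa+1}$. For any $w$, the vector $z_j=(-L_jw;w)$ is $M_j$-orthogonal to $[U]$. The decomposition $z_j=z_i+((L_i-L_j)w;0)$ is $M_i$-orthogonal. Wielandt's inequality therefore gives

$$\|H_i^{1/2}(L_i-L_j)w\|\le\cot\vartheta\,\|S_i^{1/2}w\|.$$

Averaging over $j$ yields $\|H_i^{1/2}L_iw\|\le\cot\vartheta\,\|S_i^{1/2}w\|$. Since $(0;w)=z_i+(L_iw;0)$, the $M_i$-angle between $[U]$ and $[U_\perp]$ is at least $\vartheta$. With $D_i=L_i^\top H_iL_i+S_i$, it follows that

$$D_i\preceq S_i/\sin^2\vartheta,\qquad M_i\succeq(1-\cos\vartheta)\operatorname{diag}(H_i,D_i).$$

**The loss ratio.** Put $\omega=\kappa/(\mu\sin^2\vartheta)\ge1$. By (9), $\lambda_{\max}(D_i/\omega)\le\lambda_{\min}(H_i)$. We also have $M_i\succeq(1-\cos\vartheta)\operatorname{diag}(H_i,D_i/\omega)$. Order eigenvalues decreasingly. The Eckart–Young theorem and eigenvalue monotonicity give

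$$2\min l_i=\sum_{k>r}\lambda_k(M_i)\ge\frac{1-\cos\vartheta}{\omega}\operatorname{tr}D_i=\frac{8\mu}{(\kappa+1)^3}\operatorname{tr}D_i .$$

The model $WUU^\top$ has loss $\frac12\operatorname{tr}D_i$, which proves (5). ∎

### A3.5 Proof of Theorem 4.5 and of the Lower Bound in Theorem 4.4

**Construction.** Let $\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\sigma_z=\operatorname{diag}(1,-1)$. There are $N-1$ pairwise anticommuting symmetric involutions $E_k$ of size $r=2^{N-2}$. To build them, start from the scalar $1$ and repeatedly replace $\{E_k\}$ by $\{E_k\otimes\sigma_x\}\cup\{I\otimes\sigma_z\}$.

Let $v_1,\dots,v_N\in\mathbb R^{N-1}$ be the unit vertices of a centered regular simplex, and put $\Gamma_i=\sum_kv_{ik}E_k$. Then

$$\Gamma_i^2=I,\qquad\sum_i\Gamma_i=0,\qquad\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=-\tfrac2{N-1}I\quad(i\ne j).$$

For $\rho\in(0,1)$ and $s>0$, take equal weights and

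$$\Sigma_i=\begin{pmatrix}I&\rho\Gamma_i\\\rho\Gamma_i&I\end{pmatrix},\qquad W=\begin{pmatrix}I&0\\0&\sqrt s\,I\end{pmatrix}.$$

**The shift.** The inverse of $\Sigma_i$ is obtained by replacing $\rho$ with $-\rho$ and dividing by $1-\rho^2$. So for $i\ne j$,

$$\Sigma_i^{-1}\Sigma_j+(\Sigma_i^{-1}\Sigma_j)^{-1}=\frac{2+2\rho^2/(N-1)}{1-\rho^2}\,I .$$

The eigenvalues of $\Sigma_i^{-1}\Sigma_j$ therefore lie in one pair $\{\lambda,1/\lambda\}$. Both occur, because the determinant is one. Hence

$$c=\frac{2N}{N-1}\cdot\frac{\rho^2}{1-\rho^2}.$$

Put $\beta=2\rho^2-1$. As $\beta$ ranges over $(0,1)$, the shift $\kappa$ ranges over $(\kappa_N,\infty)$.

**Reduction to one variable.** Let $A=(I;\tau I)$. Then

$$\Sigma_iA=(I+\rho\tau\Gamma_i;\ \tau I+\rho\Gamma_i),\qquad H_i^{-1}=\frac{(1+\tau^2)I-2\rho\tau\Gamma_i}{(1+\tau^2)^2-4\rho^2\tau^2}.$$

Averaging the products shows that $G(A)$ is a positive multiple of $\big((1-\beta\tau^2)I;\ \tau(\tau^2-\beta)I\big)$. By (1), the next $A$ is a scalar multiple of $WW^\top G(A)$. So the slope evolves by

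$$\tau\mapsto f(\tau)=\frac{s\,\tau(\tau^2-\beta)}{1-\beta\tau^2}.$$

**Above the threshold.** For $\beta\in(0,1)$, choose $s=(2-\beta^2)/\beta$ and $\tau_0=\sqrt{\beta/2}$. Then $f(\pm\tau_0)=\mp\tau_0$. Since $W$ is invertible, $A^0=(I;\tau_0I)$ is admissible, and the model has period two. Along this orbit, $R_t^\top R_t$ is a fixed positive multiple of $I$, so $\|B^t\|$ grows geometrically. This proves (a).

For $N=2$ we have $d=2$ and $r=1$, so the slope describes every nearby initial direction. Direct differentiation gives

$$f'(\pm\tau_0)=\frac{2-3\beta^2}{2-\beta^2}\in(-1,1).$$

The cycle therefore attracts, which proves (b).

**Below the threshold.** Take $N=2$ and $\beta\in(-1,0)$. The margin $\mu=-\beta/(1-\rho^2)$ takes every value in $(0,1)$. With $s=1/\mu$, we have $f'(0)=1-\rho^2\in(0,1)$. So an open set of initializations converges to the model $\operatorname{diag}(1,0)$, at which each client has loss $s/2$. The model $\operatorname{diag}(0,\sqrt s)$ gives each client loss $1/2$. Both loss ratios are at least $s=1/\mu$. ∎

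### A3.6 Proof of Proposition 4.6

Take equal weights, and let the four pairs $(\Sigma_i,W_i)$ be

$$(I\pm\varepsilon\sigma_z,\ I\pm\varepsilon\sigma_x),\qquad(I\pm\varepsilon\sigma_x,\ I\mp\varepsilon\sigma_z).$$

Write $A=a$ and $B=b^\top$. The targets average to $I$, so the $A$-round returns $a=b/\|b\|^2$. The model is then the orthogonal projector onto $[b]$. The $B$-round returns

$$b^+=\frac14\sum_i\frac{W_i^\top\Sigma_ia}{a^\top\Sigma_ia}.$$

By homogeneity, take $a=(\cos\theta;\sin\theta)$. Put $a_\perp=(-\sin\theta;\cos\theta)$, $x=\cos2\theta$ and $y=\sin2\theta$. Averaging over each pair of signs gives

$$a_\perp^\top b^+=\frac{\varepsilon^2}2\left[\frac{y^2+xy}{1-\varepsilon^2x^2}+\frac{x^2-xy}{1-\varepsilon^2y^2}\right]\ge\frac{\varepsilon^2}2\left[1-\frac{\varepsilon^2}{2(1-\varepsilon^2)}\right]>0 .$$

The map on directions is thus continuous and has no fixed point, so no orbit converges. ∎

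## A4 Analysis of Finitely Many Local Steps

Summing the local recursions shows that one iteration $\Psi_Q:(A,B)\mapsto(A^+,B^+)$ is

$$B^+=B+G_Q(A)^\top(W-AB),\qquad A^+=W(B^+)^\dagger+\sum_ip_i\,\mathcal L_i^Q\big(A-W(B^+)^\dagger\big),$$

where

$$G_Q(A)=\sum_ip_i\Sigma_iAH_i^{-1}\big[I-(I-\eta H_i)^Q\big],\qquad \mathcal L_i(E)=E-\eta\Sigma_iEB^+(B^+)^\top .$$

Wherever the symmetric operators $I-\eta H_i$ and $\mathcal L_i$ have operator norm below one, their $Q$th powers tend to zero locally uniformly, together with all derivatives. Near such points, $\Psi_Q$ converges in $C^2$ to the exact map $\Psi$ of (1).

### A4.1 Proof of Theorem 4.7(a)

**Generic nondegeneracy.** For invertible $W$, use $[A]=[WU]$ as the variable. Then

$$\Phi=F(A)-\tfrac12\log\det(A^\top PA),\qquad P=(WW^\top)^{-1}.$$

Represent tangent vectors by $Z$ with $A^\top PZ=0$. A symmetric variation $\dot P$ changes $d\Phi[Z]$ by $-\operatorname{tr}((A^\top PA)^{-1}A^\top\dot PZ)$. Every linear functional of $Z$ arises in this way, because the off-diagonal block of $\dot P$ is arbitrary.

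By the parametric form of Sard's theorem, all critical points of $\Phi$ are nondegenerate for almost every $P$. Since $W\mapsto P$ is a submersion, the same holds for almost every $W$. By Theorem 4.4, we may therefore assume $\operatorname{Hess}\Phi\prec0$ at the exact limit $x^\infty=(A^\infty,B^\infty)$. By (8), the eigenvalues of $D\mathcal T$ there lie in $[0,1)$.

**The learning rate.** Define $\eta_0$ along the exact trajectory by

$$\eta_0^{-1}=\max_i\|\Sigma_i\|_{op}\cdot\sup_t\max\big(\|A^t\|_{op}^2,\|B^t\|_{op}^2\big).$$

The supremum is finite by Theorem 4.3. For $\eta<\eta_0$, we have $\Psi_Q\to\Psi$ near each point of that trajectory and near $x^\infty$.

**Coordinates adapted to the fixed points.** Let $V$ be an orthonormal basis of $\ker B^\infty$, and set

$$e_Q(A,B)=\big(A-WB^\dagger,\ \ G_Q(A)^\top W(I-B^\dagger B)V\big).$$

Define $e$ in the same way, using $G$. Near $x^\infty$, the columns of $(I-B^\dagger B)V$ span $\ker B$. Hence every nearby zero of $e_Q$ is fixed by $\Psi_Q$.

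The first component of $e$ has derivative $I$ in $A$. Where it vanishes and $B=CU^\top$, the second component equals $CR(U)^\top V$. At $x^\infty$, the derivative of this expression is the isomorphism $Y\mapsto C(\operatorname{Hess}\Phi\,Y)^\top V$. So $De(x^\infty)$ is onto.

Choose an affine map $\gamma$ into $\mathbb R^{r^2}$, vanishing at $x^\infty$, such that $(e,\gamma)$ is a local chart. For large $Q$, $(e_Q,\gamma)$ is a chart on a fixed neighborhood of $x^\infty$. In this chart,

$$\Psi_Q(e,\gamma)=\big(f_Q(e,\gamma),\ \gamma+g_Q(e,\gamma)\big),\qquad f_Q(0,\gamma)=0,\quad g_Q(0,\gamma)=0 .$$

The maps $(f_Q,g_Q)$ converge in $C^1$ to their exact counterparts $(f_\infty,g_\infty)$.

**Contraction.** Let $J=\partial_ef_\infty(0,0)$. One exact iteration makes the first component of $e$ zero, so $J$ maps into the subspace where that component vanishes. On this subspace, the isomorphism above conjugates $J$ to $D\mathcal T$. Hence $J$ has spectral radius below one.

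In a suitable norm, there are therefore constants $\nu<1$ and $K$ such that

$$|f_Q(e,\gamma)|\le\nu|e|,\qquad|g_Q(e,\gamma)|\le K|e|$$

on a fixed ball, for all large $Q$. An orbit that starts close enough to the origin stays in this ball and converges geometrically. Its total displacement is $O(|e|)$.

Choose $t$ so that the exact iterate is well inside this starting region. For large $Q$, the $Q$-step iterate at time $t$ lies in it too, which proves convergence. Since $t$ can be taken arbitrarily large, the limits tend to $x^\infty$ as $Q\to\infty$. ∎

### A4.2 Proof of Theorem 4.7(b)

Use the instance of Theorem 4.5(b), with initial slope near $\tau_0$. Write the exact iterates as $a^t$ and $(b^t)^\top$. Their slopes alternate in sign, so $a^t\ne a^{t-1}$. Also $\|R_t\|$ tends to a positive constant. By (2), $\|b^t\|$ increases to infinity, and so $a^t$ is bounded.

Let $\eta$ satisfy $\eta(1+\rho)\sup_t\|a^t\|^2<1$. Exclude the countably many values for which $\eta(1+\rho)\|b^t\|^2=2$ for some $t$. Let $t$ be the first index with $\eta(1+\rho)\|b^t\|^2>2$.

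All local problems before the $t$th $A$-round are stable. So as $Q\to\infty$, the $Q$-step iterates satisfy $a_Q^{t-1}\to a^{t-1}$ and $b_Q^t\to b^t$. Consequently $\hat a_Q:=Wb_Q^t/\|b_Q^t\|^2\to a^t$.

The two covariances share their eigenvectors and exchange the eigenvalues $1\pm\rho$. Therefore $a_Q^t=\hat a_Q+\xi_Q(a_Q^{t-1}-\hat a_Q)$, where

$$\xi_Q=\tfrac12\big(1-\eta(1+\rho)\|b_Q^t\|^2\big)^Q+\tfrac12\big(1-\eta(1-\rho)\|b_Q^t\|^2\big)^Q .$$

In the limit, the modulus of the first base exceeds both one and the modulus of the second. So $|\xi_Q|$ grows exponentially in $Q$. Since $a^{t-1}\ne a^t$ and $b^t\ne0$, so do $\|a_Q^t(b_Q^t)^\top\|$ and the mean loss. ∎
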